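# On the width needed for finite convergence in mixed integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Del Pia and Weismantel showed that finitely many rounds of cuts from integral lattice-free polyhedra yield the mixed integer hull of every rational polyhedron. Split cuts, whose disjunctions have max-facet-width one, do not suffice. We determine exactly which max-facet-width is necessary and sufficient when the number $m$ of integer variables is sufficiently large. It is $2(s_{m-1}-1)^2$, where $s_1,s_2,\dots=2,3,7,43,\dots$ is the Sylvester sequence. This width is necessary for every $m\ge 3$, already with one continuous variable. Sufficiency rests on a sharp one-sided flatness theorem: for large $m$, every integral point can be separated from the interior of an integral lattice-free polyhedron by an integral direction in which the polyhedron has width at most $2(s_{m-1}-1)^2$.

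**Keywords** Cutting planes · Finite convergence · Lattice-free polyhedra · Max-facet-width · Mixed integer programming · Sylvester sequence

**Mathematics Subject Classification** 90C11 · 90C10 · 52B20 · 52C07

## 1 Introduction

For a pure integer program with rational data, finitely many rounds of split cuts produce the integer hull. Cook, Kannan and Schrijver [8] showed that this can fail with two integer variables and one continuous variable. Mixed integer programs therefore need more complicated disjunctions, and a basic problem is to decide how complicated they have to be.

Let $P\subseteq\mathbb R^{m+n}$ be a rational polyhedron, and let $P_I$ be the convex hull of the points $(x,y)\in P$ with $x\in\mathbb Z^m$. We call a convex set $L\subseteq\mathbb R^m$ *lattice-free* if it is full-dimensional and has no integral point in its interior. An *$L$-cut* for $P$ is an inequality valid for $\{(x,y)\in P: x\notin\operatorname{int}L\}$. The *closure* of $P$ with respect to a family of lattice-free polyhedra consists of the points of $P$ that satisfy all $L$-cuts, for all $L$ in the family. This operation is defined for every convex set, is monotone, and can be iterated.

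We write $\mathcal L(P)$ for the closure with respect to the *integral* lattice-free polyhedra, that is, those which are the convex hull of their integral points. Our starting point is the following result.

**Theorem 1** (Del Pia and Weismantel [10]) *Every rational polyhedron $P$ satisfies $\mathcal L^k(P)=P_I$ for some $k$.*

Andersen, Louveaux and Weismantel [1] proposed to measure a disjunction by its width. Let $L$ be a rational lattice-free polyhedron with an integral point in every facet. Write its facet inequalities as $ax\le\beta$ with $a\in\mathbb Z^m$ primitive. The *max-facet-width* $w(L)$ is the largest of the numbers $\beta-\inf\{ax:x\in L\}$. We denote by $\mathcal L_w(P)$ the closure with respect to all such $L$ with $w(L)\le w$. Thus $\mathcal L_1$ is the split closure. (In [1] the polyhedra are also required to be maximal lattice-free. As in [10], we drop this requirement. Our lower bound holds under either convention, while our upper bound uses the larger family.)

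By a finiteness theorem of Averkov, Wagner and Weismantel [6], only polyhedra of bounded max-facet-width matter in Theorem 1. Hence there is a least number $w^*(m)$ such that, for $w=w^*(m)$, every rational polyhedron $P$ with $m$ integer variables satisfies $\mathcal L_w^k(P)=P_I$ for some $k$. Let $s_1=2$ and $s_{t+1}=s_1\cdots s_t+1$. The example and the volume estimate in [6, Remark 3.10], together with the results of Del Pia [9], give
$$s_m-1\le w^*(m)\le 2^{O(m4^m)} .$$

Our main result, proved in Sect. 3, is that
$$w^*(m)=2(s_{m-1}-1)^2\qquad\text{for all sufficiently large } m .$$
The right-hand side is a lower bound for every $m\ge3$. For $m=4,5,6$ it equals $72$, $3528$ and $6523272$. It is nearly twice $s_m-1$, so the familiar lattice-free Sylvester simplex is not the worst case. Some restriction on $m$ is needed, since $w^*(3)=9$. We have not computed the dimension from which our upper bound applies, and the exact value between $m=4$ and that dimension remains open.

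The upper bound follows from a statement in the geometry of numbers, proved in Sect. 2. The flatness theorem provides one direction in which a lattice-free polyhedron is thin. We need such a direction for each integral point, and it must separate that point from the interior of the polyhedron. When the point lies in the relative interior of a facet, the direction is forced. The width is then a fiber multiplicity of a toric Fano fibration, for which Chen [7] proved the bound $2^{O(2^m\log m)}$. For large $m$ we obtain the sharp bound, for points in any position.

Several ingredients of the proof come from earlier work.

- Projections along long chords were used in [13, 6, 14].
- Lemma 6 adapts the product-sum inequalities of Averkov [2] and the choice of an extremal interior point made in [15, 4]. We allow one vertex of the simplex to be an arbitrary point.
- The inequality in Lemma 7(i) is known [16, 3].
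- The comparison with a cone in Lemma 3 follows Grünbaum [11].

We use the following notation. Put $u_0=1$ and $u_t=s_1\cdots s_t$, so that
$$s_{t+1}=u_t+1,\qquad u_{t+1}=u_t^2+u_t,\qquad \sum_{i\le t}\frac1{s_i}=1-\frac1{u_t},$$
and $u_t\ge 2^{2^{t-1}}$ for $t\ge1$. For a convex body $K\subseteq\mathbb R^t$, let $\operatorname{Vol}K$ be $t!$ times its volume. A point has $\operatorname{Vol}=1$, and $|J|$ is the length of a segment $J$. We write $\operatorname{wd}(K,a)=\sup_K ax-\inf_K ax$. The lattice width $\operatorname{lw}(K)$ is the minimum of $\operatorname{wd}(K,a)$ over nonzero integral $a$.

A *projection* is a linear map that sends $\mathbb Z^m$ onto $\mathbb Z^t$. Fibers and chords are measured with respect to the lattice in their direction space. For a primitive vector $e$, the image of $K$ under a projection with kernel $\mathbb Re$ is denoted by $K/e$. Polytopes are full-dimensional unless they arise as faces or fibers.

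## 2 Separation with small width

Let $K$ be a polytope and let $c,x\in K$. The *weight* $\epsilon_c(K,x)$ of $c$ in $x$ is the largest $\epsilon\in[0,1]$ with $x\in\epsilon c+(1-\epsilon)K$. The *depth* $\delta(K,x)$ is the minimum of these weights over $c\in K$. Every nonnegative concave function $f$ on $K$ satisfies
$$f(x)\ge\epsilon_c(K,x)\,f(c),\qquad f(x)\ge\delta(K,x)\max_K f. \tag{1}$$
By the separation theorem, $\delta(K,x)$ is the largest number for which the second inequality holds for all nonnegative affine $f$.

We begin with two observations.

**Observation 1** *Let $R\subseteq\mathbb R^t$ be an integral polytope.*

(i) *The width of $R$ along each primitive facet normal is at most $\operatorname{Vol}R$. Every interior integral point has depth at least $1/\operatorname{Vol}R$.*

*Let an integral polytope $R'\subseteq\mathbb R^{t+1}$ project onto $R$, and let $J$ be its fiber over an interior integral point $x$.*

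(ii) *An integral point of $\operatorname{relint}J$ has distance at least $1/\operatorname{Vol}R$ from both endpoints.*

(iii) *If $|J|\ge1+\theta$ with $\theta>0$, then $J$ contains an integral point of depth at least $\delta(R,x)\,\theta/(2+2\theta)$ in $R'$.*

*Proof* (i) A pyramid of lattice height $h$ over a facet has $\operatorname{Vol}\ge h$. An interior integral point has height at least one over each facet, and every nonnegative affine function is a nonnegative combination of these heights.

(ii) An endpoint lies on a facet of $R'$ not parallel to $J$. So it lies in a simplex with integral vertices that projects bijectively onto a full-dimensional simplex $S\subseteq R$. The barycentric coordinates of $x$ in $S$ are multiples of $1/\operatorname{Vol}S$. Hence so is the distance in question.

(iii) Take an integral point $x'$ in the middle unit segment of $J$, and let $g\ge0$ be affine on $R'$. The maximum of $g$ over a fiber is a concave function on $R$, so $\max_Jg\ge\delta(R,x)\max_{R'}g$. Moreover $g(x')\ge\frac{|J|-1}{2|J|}\max_Jg$. ∎

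**Observation 2** *Let $M\subseteq\mathbb R^2$ be a convex body.*

(i) *If $M$ is lattice-free, then $\operatorname{lw}(M)<2.16$. If in addition $\operatorname{lw}(M)\ge1.9$, then $\operatorname{area}M\le4.1$.*

(ii) *Let $a$ be primitive, and let $h$ be the length of a longest chord parallel to $\ker a$. Then $h\ge\operatorname{lw}(M)-\operatorname{wd}(M,a)/2$ and $\operatorname{area}M\ge h\operatorname{wd}(M,a)/2$.*

*Proof* (i) Hurkens [12] proved that $\omega:=\operatorname{lw}(M)\le1+2/\sqrt3$. Let $a$ attain $\omega$, and define $h$ as in (ii). If $h>1$, then by concavity the chords parallel to $\ker a$ are longer than one on an open interval of values of $ax$ of length at least $\omega(1-1/h)$. This interval contains no integer. Hence $h\le\omega/(\omega-1)$ in any case, and $\operatorname{area}M\le\omega^2/(\omega-1)\le4.1$.

(ii) Assume $ax=x_1$. There are parallel supporting lines at the ends of a longest chord, so some function $x_2+\lambda x_1$ has width $h$ on $M$. Rounding $\lambda$ to an integer gives the first inequality. The second follows from concavity of the chord length. ∎

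We need five lemmas, whose proofs are given in Sect. 4. The first one bounds a volume in terms of a single fiber. Let $x$ be an interior point of a polytope $R\subseteq\mathbb R^t$. We say that $(R,x)$ has *type* $(X,Y)$ if
$$\operatorname{Vol}K\le XY^r\operatorname{Vol}\Phi$$
for every $r\ge0$ and every convex body $K\subseteq\mathbb R^{t+r}$ that projects onto $R$ with fiber $\Phi$ over $x$.

**Lemma 3**

(i) *If $R$ and $x$ are integral, then $(R,x)$ has type $(\operatorname{Vol}R,\operatorname{Vol}R)$.*

(ii) *If $(R,x)$ has type $(X,Y)$, then $\operatorname{Vol}R\le X$ and $\operatorname{Vol}R/\delta(R,x)\le XY$.*

(iii) *Let $(R,x)$ have type $(X,Y)$, and let $R'\subseteq\mathbb R^{t+1}$ project onto $R$ with fiber $J$ over $x$. If $x'\in J$ has distance at least $\eta>0$ from both endpoints, then $(R',x')$ has type $(XY|J|,\,Y|J|/\eta)$.*

We say that a polytope $Q\ni0$ *admits the bound* $W$ if some nonzero integral linear function takes all its values on $Q$ in $[0,W]$. The next two lemmas produce such functions.

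**Lemma 4** *Let $Q\subseteq\mathbb R^m$ be an integral polytope containing $0$. Let $R\subseteq\mathbb R^t$, $1\le t<m$, be a projection of $Q$ with $0\in\operatorname{int}R$, and let $\Phi$ be the fiber over $0$.*

(i) *If $\Phi$ admits the bound $\omega$ in its linear hull, then $Q$ admits the bound $\omega\operatorname{Vol}R$.*

(ii) *Let $t=m-2$, and let $A\ne0$ be an endpoint of an edge of $\Phi$ that contains $0$. If $|\det(A,\cdot)|\le\omega$ on $\Phi$, then $Q$ admits the bound $\omega\operatorname{Vol}R/\delta(R,0)$.*

**Lemma 5** *Let $\Phi\subseteq\mathbb R^2$ be a lattice-free polygon containing $0$. Then $\Phi$ admits the bound $2\operatorname{area}\Phi$, or some edge containing $0$ has an endpoint $A\neq0$ with $|\det(A,\cdot)|\le2$ on $\Phi$.*

The last two lemmas are the source of the Sylvester sequence. Given numbers $\beta_1\ge\dots\ge\beta_N>0$, put $\rho_j=1-\beta_1-\dots-\beta_j$. We call the numbers *admissible* if $\beta_1\cdots\beta_j\le\rho_j$ for $j=1,\dots,N$.

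**Lemma 6** *Let $R\subseteq\mathbb R^t$ be an integral polytope with interior integral points, and let $c\in R$. Let $x$ be an interior integral point that maximizes $\epsilon=\epsilon_c(R,x)$. Then $x$ is a convex combination*
$$x=\epsilon c+\beta_1v_1+\dots+\beta_Nv_N,\qquad\beta_1\ge\dots\ge\beta_N>0,$$
*where the $v_i\in R$ are integral and the $v_i-x$ are linearly independent. In every such representation the $\beta_i$ are admissible.*

**Lemma 7** *Let $\beta_1,\dots,\beta_N$ be admissible.*

(i) *We have $\rho_N\ge1/u_N$, with equality only if $\beta_i=1/s_i$ for all $i$.*

(ii) *Fix $C$, and assume $\rho_N\le2^{CN^2}/u_N$. As $N\to\infty$, we have $s_i\beta_i\to1$ for each fixed $i$, and $\beta_i=s_i^{-1+o(1)}$ uniformly in $i\le N$. The rates depend only on $C$.*

The centroid of a polytope in $\mathbb R^t$ has depth at least $1/(t+1)$. Taking it as $c$, we obtain from Lemmas 6 and 7(i):
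$$\text{if $R$ has an interior integral point, it has one of depth at least }\frac1{(t+1)u_t}. \tag{2}$$

We can now prove the main result of this section.

**Theorem 2** *There is a number $m_0$ with the following property. Let $m\ge m_0$, let $Q\subseteq\mathbb R^m$ be an integral lattice-free polyhedron, and let $p\in\mathbb Z^m$. Then there is a nonzero $a\in\mathbb Z^m$ such that*
$$ap\le ax\ \text{ for all }x\in Q,\qquad\operatorname{wd}(Q,a)\le2u_{m-2}^2 .$$

*Proof* We first reduce to a polytope that contains $p$. If $Q$ is unbounded, adding the linear hull of its recession cone keeps it integral and lattice-free (see the proof of [10, Theorem 3]). We may then project along this subspace and work with a polytope of smaller dimension.

Suppose that $\operatorname{conv}(Q\cup\{p\})$ has an interior integral point $p'$. Then $p'=\lambda p+(1-\lambda)x$ with $\lambda>0$ and $x\in Q$, so a vector $a$ that works for $p'$ also works for $p$. The polytope $\operatorname{conv}(Q\cup\{p'\})$ has fewer integral points. After finitely many replacements $\operatorname{conv}(Q\cup\{p\})$ is lattice-free. We replace $Q$ by it and move $p$ to $0$.

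Let $W(m)$ be the least bound admitted by all integral lattice-free polytopes $Q\subseteq\mathbb R^m$ containing $0$. Clearly $W(1)=1$. We show that $W(m)$ is finite for all $m$, and that
$$W(m)\le\max\{W(m-1),\,2u_{m-2}^2\} \tag{3}$$
for all large $m$. It follows that $W(1),\dots,W(m)\le2u_{m-2}^2$ when $m$ is large enough, which proves the theorem.

**Claim 1** *For each primitive $e$, the polytope $Q$ admits the bound $\operatorname{Vol}(Q/e)$.*

*Proof of Claim* If $0$ is on the boundary of $Q/e$, use a facet through $0$ and Observation 1(i). Otherwise the fiber over $0$ has no integral point in its relative interior. So it has $0$ as an endpoint and length at most one, and Lemma 4(i) applies. ⋄

If some $Q/e$ is lattice-free, then $Q$ admits the bound $W(m-1)$. From now on we assume that this is not the case.

Put $Q_m=Q$. For $t=m,\dots,1$, choose a rational direction in which $Q_t$ has a chord of largest length $\ell_t$, and let $Q_{t-1}$ be the projection of $Q_t$ along it. Let $V_t=\operatorname{Vol}Q_t$. For $t<m$ the polytope $Q_t$ has interior integral points, and we let $1/D_t$ be their largest depth. Put $D_0=1$ and $D_m=\infty$. Then
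$$V_{t+1}\le(t+1)\ell_{t+1}V_t,\qquad \ell_t\le2\ell_{t+1},\qquad D_t\le\min\{V_t,(t+1)u_t\}\quad(t<m). \tag{4}$$

The first inequality is clear, and the third follows from Observation 1(i) and (2). For the second, use the norm with unit ball $Q_{t+1}-Q_{t+1}$, in which a shortest nonzero integral vector has norm $1/\ell_{t+1}$. The primitive direction chosen for $Q_t$ has a real lift of norm $1/\ell_t$. So it has an integral lift of norm at most $1/\ell_t+1/(2\ell_{t+1})$, and this number must be at least $1/\ell_{t+1}$.

By (1), the fiber over a deepest integral point of $Q_t$ has length at least $\ell_{t+1}/D_t$. Observation 1(iii) with $\theta=1$ therefore gives, for $t<m$,
$$\ell_{t+1}\le2D_t\qquad\text{or}\qquad D_{t+1}\le4D_t. \tag{5}$$

Below, $\kappa_t$ stands for a number $2^{C(t+1)^2}$, where the absolute constant $C$ may change from one occurrence to the next. For large $t$, such a number is smaller than any fixed positive power of $u_t$.

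**Claim 2** *If $t<m$ and $\ell_{t+1}\le16D_t$, then $\ell_{j+1}\le\kappa_tu_j$ and $V_{j+1}\le\kappa_tu_{j+1}$ for $0\le j\le t$. The hypothesis holds for $t=m-1$ and $t=m-2$.*

*Proof of Claim* By (4) and (5), for $j<m-1$ we have
$$\ell_{j+1}/D_j\le\max\{2,\ 8\ell_{j+2}/D_{j+1}\}.$$
Also $\ell_m/D_{m-1}\le2$, because $D_m=\infty$. This proves the last assertion. It also gives $\ell_{j+1}\le16\cdot8^{t-j}(j+1)u_j$. The volume bounds follow from (4) and $u_0\cdots u_j\le u_{j+1}$. ⋄

Claims 1 and 2 show, by induction, that $W(m)$ is finite. To prove (3), put $u=u_{m-2}$ and suppose that $Q$ does not admit the bound $2u^2$. By Claim 1,
$$\operatorname{Vol}(Q/e)>2u^2\qquad\text{for every primitive }e. \tag{6}$$
We derive a contradiction for large $m$. The first step shows that the estimates of Claim 2 are nearly tight at every level.

**Claim 3** *There is an absolute constant $t_0$ such that, for $t_0\le t\le m-2$, the numbers $D_t$, $V_t$ and $\ell_{t+1}$ lie between $u_t/\kappa_t$ and $\kappa_tu_t$, and $\ell_t\le\kappa_tu_{t-1}$. If moreover $t\le m-3$, every fiber of $Q_{t+1}$ over an interior integral point of $Q_t$ has length at most $1+\theta_t$, where $\theta_t=\kappa_t/u_t$.*

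*Proof of Claim* We prove by downward induction that
$$\ell_{t+1}\le16D_t,\qquad V_{t+1}\ge\frac{u_{t+1}}{32(t+2)} .$$
For $t=m-2$ this follows from Claim 2 and (6). Assume it for $t$. Claim 2 gives the asserted upper bounds, and (4) gives
$$V_t^2\ge D_tV_t\ge\frac{V_{t+1}}{16(t+1)}\ge\Big(\frac{u_t}{32(t+1)}\Big)^2 .$$
Hence $V_t\ge u_t/(32(t+1))$ and $D_t\ge u_t/\kappa_t$. Similarly $\ell_{t+1}\ge V_{t+1}/((t+1)V_t)\ge u_t/\kappa_t$. For $t\ge t_0$ we get $D_t>4tu_{t-1}\ge4D_{t-1}$, so (5) yields $\ell_t\le2D_{t-1}$. This completes the induction.

Suppose that a fiber as in the claim has length $1+\theta$ with $\theta>0$. By Observation 1(i) and (iii), $\theta/(1+\theta)\le2V_t/D_{t+1}\le\kappa_t/u_t$. This gives the last assertion if $t_0$ is large. ⋄

We now fix a sufficiently large absolute constant $T\ge t_0$, and take $m$ large in terms of $T$.

**Claim 4** *The polytope $Q_T$ is unimodularly equivalent to $\operatorname{conv}\{0,s_1e_1,\dots,s_Te_T\}$.*

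*Proof of Claim* Let $N=m-3$, and let $c\in Q_N$ be a point over which $Q_{N+1}$ has a longest fiber. By (1) and Claim 3, the weight of $c$ in every interior integral point is at most $\kappa_N/u_N<1/u_{N-1}$. By Lemma 7(i), the representation in Lemma 6 has exactly $N$ points $v_i$, and Lemma 7(ii) applies to it. Within this proof we place the origin at the point $x$ of Lemma 6. Define
$$y_j=-\sum_{i\le j}\frac{\beta_i}{\rho_j}v_i,\qquad z_j=-\sum_{i\le j}\frac{u_j}{s_i}v_i .$$
The point $y_j$ is a convex combination of $c,v_{j+1},\dots,v_N$, so it lies in $Q_N$. The point $z_j$ is integral, and
$$v_{j+1}-z_{j+1}=s_{j+1}(v_{j+1}-z_j). \tag{7}$$

Let $t\in\{T,T+1\}$, and denote images in $\mathbb R^t$ by a bar. As $m\to\infty$, the coefficients of $y_{t+1}$ tend to those of $z_{t+1}$. The facet widths of $Q_t$ are at most $V_t\le\kappa_tu_t$, independently of $m$. So, for large $m$, the integral point $\bar z_{t+1}$ violates no primitive facet inequality of $Q_t$ by as much as one. Hence $\bar z_{t+1}\in Q_t$. Since $\ell_t<s_{t+1}$, it follows from (7) that
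$$\bar v_{t+1}=\bar z_t=\bar z_{t+1}. \tag{8}$$

We show that $\bar v_1,\dots,\bar v_t$ are linearly independent. Otherwise they lie in a hyperplane spanned by $t-1$ integral points of $Q_t$. The determinant with these points is a nonzero integral linear function $\varphi$, with $|\varphi|\le V_t$ on $Q_t$. By (8), it also vanishes at $\bar v_{t+1}$. Let $t+2\le j\le N$, and assume that it vanishes at $\bar v_1,\dots,\bar v_{j-1}$. Then $\beta_j\varphi(\bar v_j)=-\rho_j\varphi(\bar y_j)$. Lemma 7(ii) and the bound on $\rho_N$ give
$$\beta_j\ge s_j^{-1.1},\qquad\rho_j\le\sum_{i>j}s_i^{-0.9}\le4s_j^{-1.8}.$$
As $s_j\ge u_t^2$, we obtain $|\varphi(\bar v_j)|\le4V_tu_t^{-1.4}<1$. So $\varphi$ vanishes at every $\bar v_j$. This is impossible, because the $v_j$ span $\mathbb R^N$.

From now on bars denote images in $\mathbb R^T$. We have found a simplex $\Delta=\operatorname{conv}\{\bar z_T,\bar v_1,\dots,\bar v_T\}\subseteq Q_T$. Its barycentric coordinates $\lambda_0,\dots,\lambda_T$ take the values $1/u_T,1/s_1,\dots,1/s_T$ at the origin.

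The images of $v_{T+1}$ and $z_{T+1}$ in $\mathbb R^{T+1}$ belong to $Q_{T+1}$, by (8) for $t=T+1$. They are distinct by linear independence, and they lie over $\bar z_T$, by (8) for $t=T$. By (7), the fiber over $\bar z_T$ has length at least $s_{T+1}>u_T$. Thus (1) and Claim 3 give
$$\epsilon_{\bar z_T}(Q_T,y)<\frac{1+\theta_T}{u_T}\qquad\text{for every interior integral point $y$ of $Q_T$.} \tag{9}$$

Let $b=|\det(\bar v_1,\dots,\bar v_T)|$. Then $\operatorname{Vol}\Delta=bu_T$, so $b\le\kappa_T$ and $\theta_T<1/b$. At integral points $\lambda_0$ is a multiple of $1/(bu_T)$. By (9), it is therefore at most $1/u_T$ at the interior integral points of $\Delta$.

Suppose $b>1$. The symmetric box $\{|\lambda_i-1/s_i|<1/s_i,\ i=1,\dots,T\}$ has volume $2^Tb$. By Minkowski's theorem it contains an integral point $y\ne0$, and we may assume $\lambda_0(y)\ge1/u_T$. Then $y\in\operatorname{int}\Delta$, so $\lambda_0(y)=\lambda_0(-y)=1/u_T$. Thus both $y$ and $-y$ are interior integral points of $\Delta$ in which $\bar z_T$ has maximal weight. By Lemmas 6 and 7(i), both vectors $(\lambda_i(\pm y))_{i\ge1}$ are permutations of their midpoint $(1/s_i)_{i\ge1}$. Strict convexity of the Euclidean norm gives $y=0$, a contradiction.

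Hence $b=1$. The vectors $s_ie_i-\mathbf 1$, where $\mathbf 1=(1,\dots,1)$, also have determinant one. So an affine unimodular map sends $\bar v_i$ to $s_ie_i$, the origin to $\mathbf 1$, and $\bar z_T$ to $0$. We use these new coordinates.

The point $\mathbf 1-e_i$ lies in the relative interior of the facet $x_i=0$ of $\Delta$, and has $\lambda_0>1/s_T$. By (9) it is on the boundary of $Q_T$. Hence $x_i\ge0$ is valid for $Q_T$.

If $Q_T\ne\Delta$, there is therefore a vertex $v\ge0$ of $Q_T$ with $\lambda_0(v)=-\tau$ and $\tau\ge1/u_T$. Put $\mu=1/(s_T(1+\tau))$, so that $\mu v\le\mathbf 1$. Then $\mathbf 1$ is a convex combination of $v$, with coefficient $\mu$, and of the vertices of $\Delta$. The coefficient of the vertex $0$ is
$$\frac1{u_T}+\mu\tau\ge\frac1{u_T}\Big(1+\frac1{2s_T}\Big).$$
This contradicts (9), since $\theta_T<1/(2s_T)$. ⋄

The next claim carries an exact bound from level $T$ to level $m-2$. In it, $o(1)$ denotes quantities that tend to zero as $T\to\infty$, uniformly in $t\ge T$ and in $m$.

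**Claim 5** *For $T\le t\le m-2$, the polytope $Q_t$ has exactly one interior integral point $q_t$, and $V_t\le(1+o(1))u_t$. The pair $(Q_t,q_t)$ has a type $(X,Y)$ with $Y\le u_t$ and $XY\le u_t^2$.*

*Proof of Claim* For $t=T$ this follows from Claim 4 and Lemma 3(i). Assume it for some $t\le m-3$, and let $J$ be the fiber of $Q_{t+1}$ over $q_t$. Then $|J|\le1+\theta_t$, and
$$V_{t+1}\le XY|J|\le(1+\theta_t)u_{t+1}.$$
All interior integral points of $Q_{t+1}$ lie in $J$, so there are one or two of them.

Suppose there is one, and let $\eta$ be its distance from the nearer endpoint. Then $|J|\le1+\eta$, and $1/X\le\eta\le1$ by Observation 1(ii). Lemma 3(iii) gives the type
$$X'=XY(1+\eta),\qquad Y'=Y(1+\eta)/\eta .$$
Both $(1+\eta)/\eta$ and $(1+\eta)^2/\eta$ decrease on $(0,1]$. Hence
$$Y'\le Y(X+1)\le u_{t+1},\qquad X'Y'\le Y^2(X+1)^2\le u_{t+1}^2,$$
as required.

It remains to exclude two interior integral points $y_1,y_2$. Put $V=V_t$, and let $b_i$ be the endpoint of $J$ next to $y_i$, so that $|y_i-b_i|\ge1/V$. Let $f\ge0$ be concave on $J$, with $f(y_i)\le\omega_i$ and $1\le\omega_i\le10$. Between $y_1$ and $y_2$ we have $f(z)\le V\min_i\omega_i|z-b_i|$. On the rest of $J$ we have $f\le20$. Integrating gives
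$$2\int_Jf\le(1+o(1))\,\frac{V}{1/\omega_1+1/\omega_2}. \tag{10}$$

First let $t\le m-4$. Apply (10) to the fiber lengths of $Q_{t+2}$, with $\omega_i=1+\theta_{t+1}$. By Lemma 3(i),
$$V_{t+2}\le V^3\cdot2\int_Jf\le(\tfrac12+o(1))V^4\le0.6\,u_{t+2}.$$
The same lemma gives $V_{j+1}\le(1+\theta_j)V_j^2$ for $t+2\le j\le m-3$. Therefore $V_{m-2}\le0.6\,u$. The fiber of $Q$ over an interior integral point of $Q_{m-2}$ is a lattice-free polygon. By Observation 2(i), it projects along some primitive $e$ onto a segment of length less than $2.16$. Lemma 3(i) now gives $\operatorname{Vol}(Q/e)\le2.16\,V_{m-2}^2<2u^2$, contrary to (6).

Finally let $t=m-3$. For $z\in J$, let $\Phi_z$ be the fiber of $Q$ over $z$. These fibers lie in parallel planes. For a primitive linear function $\varphi$ on their direction space, put $f_\varphi(z)=\operatorname{wd}(\Phi_z,\varphi)$, and let $e$ be a primitive vector in $\ker\varphi$. The fiber of $Q/e$ over $q_t$ has area $\int_Jf_\varphi$. By (6) and Lemma 3(i), $2u^2<2V^3\int_Jf_\varphi$. Since $u\ge u_t^2$, we obtain
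$$\int_Jf_\varphi\ge(1-o(1))V\qquad\text{for every }\varphi. \tag{11}$$

Let $M$ be the fiber over the midpoint of $J$. By concavity $\int_Jf_\varphi\le|J|\operatorname{wd}(M,\varphi)$, so $\operatorname{lw}(M)\ge(1-o(1))V$. By convexity, both lattice-free polygons $\Phi_{y_1}$ and $\Phi_{y_2}$ contain a translate of $M'=\frac{2}{V|J|}M$, and $\operatorname{lw}(M')\ge1.9$.

Choose $\varphi$ with $f_\varphi(y_1)<2.16$. By Observation 2, the polygon $\Phi_{y_2}$ has area at most $4.1$. It also contains a chord parallel to $\ker\varphi$ of length at least $1.9-1.08=0.82$, because $M'$ does. Hence $f_\varphi(y_2)\le2\cdot4.1/0.82=10$. Now (10) gives $2\int_Jf_\varphi\le1.8\,V$, which contradicts (11). ⋄

We finish the proof using Claim 5 for $t=m-2$. If $0$ is on the boundary of $Q_{m-2}$, then $Q$ admits the bound $V_{m-2}<2u^2$ by Observation 1(i). So $0=q_{m-2}$. Let $\Phi$ be the fiber of $Q$ over $0$, a lattice-free polygon containing $0$.

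For each primitive $e$ in the plane of $\Phi$, we have $\operatorname{Vol}(Q/e)\le XY\,|\Phi/e|\le u^2|\Phi/e|$. Thus (6) gives $\operatorname{lw}(\Phi)>2$, and $\operatorname{area}\Phi\le4.1$ by Observation 2(i).

We apply Lemma 5. In its first case, Lemma 4(i) shows that $Q$ admits the bound $8.2\,V_{m-2}<2u^2$. In its second case, Lemmas 4(ii) and 3(ii) show that $Q$ admits the bound
$$\frac{2V_{m-2}}{\delta(Q_{m-2},0)}\le2XY\le2u^2 .$$
Both cases contradict our assumption, and (3) follows. ∎

## 3 Finite convergence

In this section we determine $w^*(m)$ for large $m$. The lower bound needs two lemmas. The first one also shows that Theorem 2 is sharp.

**Lemma 8** *For every $m\ge3$ there is an integral lattice-free simplex $Q\subseteq\mathbb R^m$ with an integral point in the relative interior of every facet, and with a facet of width $2u_{m-2}^2$.*

*Proof* Let $u=u_{m-2}$, and put
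$$\sigma(x)=\sum_{i\le m-2}\frac{x_i}{s_i},\qquad\xi(x)=\sigma(x)+\frac{x_{m-1}}u+x_m .$$
Let $Q$ be defined by
$$x_1,\dots,x_{m-1}\ge0,\qquad\xi(x)\ge0,\qquad\sigma(x)+\frac{x_{m-1}+\xi(x)}{2u}\le1 .$$
Its vertices are $0$, the points $s_ie_i-e_m$ for $i\le m-2$, and the points $2ue_{m-1}-2e_m$ and $2ue_m$.

Let $x$ be an interior integral point. Then $x_1,\dots,x_{m-1}\ge1$. Since $\sigma(x)<1$ and $s_i\le u$, we must have $x_1=\dots=x_{m-2}=1$. The last inequality now gives $x_{m-1}+\xi(x)<2$. So $x_{m-1}=1$, and $\xi(x)=1+x_m$ is an integer strictly between $0$ and $1$. Hence $Q$ is lattice-free.

The point $p=(1,\dots,1,0)$ lies in the relative interior of the last facet. The points $p-e_1,\dots,p-e_m$ lie in the relative interiors of the others. Multiplied by $2u^2$, the last inequality reads
$$\sum_{i\le m-2}\frac{2u^2+u}{s_i}\,x_i+(u+1)x_{m-1}+ux_m\le2u^2 .$$
Its coefficients are coprime integers, and its left-hand side has minimum $0$ on $Q$. ∎

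The next lemma is a case of the results of Del Pia [9]. We include a short proof along the lines of [8].

**Lemma 9** *Let $Q\subseteq\mathbb R^m$ be an integral lattice-free polytope with an integral point in the relative interior of every facet, and let $1\le w<w(Q)$. Then there is a rational polytope $P\subseteq\mathbb R^{m+1}$ with $\mathcal L_w^k(P)\ne P_I$ for all $k$.*

*Proof* Fix a rational point $f\in\operatorname{int}Q$. For $h>0$, let $P_h$ be the convex hull of $Q\times\{0\}$ and $(f,h)$. Its mixed integer hull is $Q\times\{0\}$.

Put $\lambda=(w+1)/(w+2)$ and $Q'=f+\lambda(Q-f)$. No polyhedron $L$ in the family defining $\mathcal L_w$ contains $Q'$. Indeed, otherwise each primitive facet inequality $ax\le\beta$ of $L$ satisfies $\operatorname{wd}(Q,a)\le w/\lambda$, and so
$$\max_Qax\le\beta+(1-\lambda)w/\lambda<\beta+1 .$$
By integrality $Q\subseteq L$. The integral points on the facets of $Q$ then force $L=Q$, contrary to $w(L)\le w$.

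So for each $L$ there is a point $x_L\in Q'\setminus L$. Every $L$-cut for $P_h$ is valid for $(x_L,(1-\lambda)h)\in P_h$ and for $Q\times\{0\}$. Choose $\mu>0$ with $f-\mu(Q-f)\subseteq Q$. By convexity, the cut is valid for $(f,\gamma h)$, where $\gamma=\mu(1-\lambda)/(1+\mu)$ does not depend on $L$ or $h$. Hence $\mathcal L_w^k(P_1)\supseteq P_{\gamma^k}$ for all $k$. ∎

We now prove the main result.

**Theorem 3**

(i) *Let $m\ge3$ and $1\le w<2(s_{m-1}-1)^2$. There is a rational polytope $P\subseteq\mathbb R^{m+1}$ such that $\mathcal L_w^k(P)\ne P_I$ for all $k$.*

(ii) *Let $m\ge m_0$ and $w\ge2(s_{m-1}-1)^2$. For every $n$ and every rational polyhedron $P\subseteq\mathbb R^{m+n}$ there is a $k$ with $\mathcal L_w^k(P)=P_I$.*

*Proof* Since $s_{m-1}-1=u_{m-2}$, part (i) follows from Lemmas 8 and 9.

For (ii), let $Q\subseteq\mathbb R^m$ be an integral lattice-free polyhedron. As $Q$ is full-dimensional, the set $\mathcal A$ of nonzero $a\in\mathbb Z^m$ with $\operatorname{wd}(Q,a)\le w$ is finite. Define
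$$L=\Big\{x\in\mathbb R^m:\ \min_{z\in Q}az\le ax\le\max_{z\in Q}az\ \text{ for all }a\in\mathcal A\Big\}.$$
Then $L\supseteq Q$, and $L$ is lattice-free by Theorem 2. Every facet of $L$ contains a nonempty face of $Q$, and hence an integral point. By construction $w(L)\le w$. Since $\operatorname{int}Q\subseteq\operatorname{int}L$, every $Q$-cut is an $L$-cut.

By monotonicity, $P_I\subseteq\mathcal L_w^k(P)\subseteq\mathcal L^k(P)$ for all $k$. The result follows from Theorem 1. ∎

The proof shows that $\mathcal L_w$ needs no more rounds than $\mathcal L$. It also shows that, for $m\ge m_0$, the largest max-facet-width of an integral polyhedron that is maximal among all lattice-free convex sets is exactly $2(s_{m-1}-1)^2$.

We end the section with an example showing that part (ii) fails for $m=3$. By [5, 6], every integral lattice-free polyhedron in $\mathbb R^3$ is contained, up to unimodular equivalence, in a split, in $\operatorname{conv}\{0,2e_1,2e_2\}\times\mathbb R$, or in one of the twelve maximal lattice-free polytopes of [6, Theorem 2.2]. In the order listed there, these twelve have max-facet-widths
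$$6,\ 4,\ 3,\ 4,\ 5,\ 9,\ 8,\ 4,\ 6,\ 3,\ 4,\ 2 .$$
The value $9$ belongs to $\operatorname{conv}\{0,\,3e_1,\,e_1+3e_2,\,2e_1+3e_3\}$, with the facet normal $(3,-1,-2)$. Theorem 1 and Lemma 9 give $w^*(3)=9$, whereas $2(s_2-1)^2=8$.

## 4 Proofs of technical lemmas

*Proof of Lemma 3* Let $K$ project onto $R$ with an $r$-dimensional fiber $\Phi$ over $x$, where $r\ge1$. By the Brunn–Minkowski theorem, the $r$-th root of the fiber volume is concave on $R$. So it is at most $\operatorname{vol}(\Phi)^{1/r}g$ for some affine $g\ge0$ with $g(x)=1$. Hence $(R,x)$ has type $(X,Y)$ provided that
$$\frac{(t+r)!}{r!}\int_Rg^r\le XY^r \tag{12}$$
for all $r\ge0$ and all such $g$. Each $g$ is a convex combination of functions of the same kind that vanish on a facet. By convexity it suffices to check (12) for these.

For a segment $J$ and a point at distance at least $\eta$ from its endpoints, direct integration gives the type $(|J|,|J|/\eta)$. This proves (i) for $t=1$. It also gives (iii). Indeed, let $K$ project onto $R'$ with an $r$-dimensional fiber $\Phi$ over $x'$. Its fiber $\Psi$ over $x$ projects onto $J$, and
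$$\operatorname{Vol}K\le XY^{r+1}\operatorname{Vol}\Psi\le XY^{r+1}|J|\,(|J|/\eta)^r\operatorname{Vol}\Phi .$$

We prove (i) for $t\ge2$. Let $V=\operatorname{Vol}R$. Since $x$ has lattice height at least one over each facet, it suffices to prove (12) with $g$ replaced by the lattice height over a facet. Let $S(h)$ be the normalized volume of the section at height $h$. Then $S(0)\ge1$ and $t\int S=V$. The support of $S$ is contained in $[0,V]$, and $S^{1/(t-1)}$ is concave on it.

The function $S_0(h)=(1-h/V)^{t-1}$ on $[0,V]$ has the same integral as $S$. By concavity, $S-S_0$ is nonnegative up to some height and nonpositive after it. Therefore
$$\int_Rg^r=\frac1{(t-1)!}\int h^rS(h)\,dh\le\frac1{(t-1)!}\int h^rS_0(h)\,dh=\frac{r!}{(t+r)!}V^{r+1}.$$

The first inequality in (ii) is the case $r=0$. For the second, take an affine $g\ge0$ with $g(x)=1$ and $\max_Rg=1/\delta(R,x)$. The body between $R\times\{0\}$ and the graph of $g$ has a fiber of length one over $x$. It contains a pyramid with $\operatorname{Vol}=\operatorname{Vol}R/\delta(R,x)$. ∎

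*Proof of Lemma 4* Put $\delta=\delta(R,0)$, and denote the projection by a bar. Applying (1) to the maximum over each fiber, we see that every linear function $g\ge0$ on $Q$ satisfies
$$\max_Qg\le\frac1\delta\max_\Phi g. \tag{13}$$

(i) Extend the given function on the linear hull of $\Phi$ to an integral linear function $\varphi$ on $\mathbb R^m$. Let $\Xi$ be the set of linear functions $\xi$ on $\mathbb R^t$ with $\varphi(v)+\xi(\bar v)\ge0$ for all vertices $v$ of $Q$. The minimum of $\varphi$ over a fiber is a convex function on $R$ that vanishes at the interior point $0$. A subgradient at $0$ shows that $\Xi\ne\emptyset$. Since $0\in\operatorname{int}R$, the set $\Xi$ is bounded.

Choose $c\in R$ with $\epsilon_c(R,0)=\delta$, and maximize $\xi(c)$ over $\Xi$. An optimal basis consists of vertices $v_1,\dots,v_t$ whose constraints are tight, such that the $\bar v_i$ are linearly independent and $-c\in\operatorname{cone}\{\bar v_i\}$. Thus $0$ is a convex combination of $c$ and the $\bar v_i$, in which $c$ has a coefficient $\epsilon\le\delta$. Consequently
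$$b:=|\det(\bar v_1,\dots,\bar v_t)|=\epsilon\operatorname{Vol}\operatorname{conv}\{c,\bar v_1,\dots,\bar v_t\}\le\delta\operatorname{Vol}R .$$
By Cramer's rule, $b(\varphi(x)+\xi(\bar x))$ is an integral linear function. It is nonzero and nonnegative on $Q$. By (13), it is at most $b\omega/\delta\le\omega\operatorname{Vol}R$.

(ii) Let $F$ be a facet of $Q$ containing the given edge. Since $0\in\operatorname{int}R$, the hyperplane of $F$ does not contain the plane of $\Phi$. So it meets this plane in the line $\mathbb RA$. The point $A$ is an endpoint of $F\cap\mathbb RA$. Hence it lies on a facet of $F$ that is not parallel to this line.

Choose affinely independent vertices $v_0,\dots,v_t$ of that facet with $A$ in their convex hull. They project onto the vertices of a full-dimensional simplex $S\subseteq R$. The integral linear function
$$\det(v_0,\dots,v_t,x)=\det(A,v_1-v_0,\dots,v_t-v_0,x)$$
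vanishes on $F$, so it has constant sign on $Q$. On the plane of $\Phi$, its absolute value is $\operatorname{Vol}S\cdot|\det(A,x)|$. The assertion follows from (13). ∎

*Proof of Lemma 5* Let $A$ and $B$ be the two vertices of $\Phi$ next to $0$ along the boundary. Let $f_A=\pm\det(A,\cdot)$ and $f_B=\pm\det(B,\cdot)$, with signs that make them nonnegative on $\Phi$. Then $K=\{f_A\ge0,\ f_B\ge0\}$ is the cone generated by $\Phi$. Put $D=|\det(A,B)|$. Let $C_A$ and $C_B$ maximize $f_A$ and $f_B$ on $\Phi$. We may assume that both maxima exceed $2$.

We construct a symmetric convex body $Z\subseteq\operatorname{conv}(\Phi\cup-\Phi)$ of area greater than $4$ with $Z\cap K\subseteq\Phi$.

If $D=0$, we may assume by symmetry that $-A\in[0,B]$, and we take $Z=\operatorname{conv}\{\pm A,\pm C_A\}$. Its area is $2f_A(C_A)>4$.

Let $D>0$. We use the coordinates $(f_A,f_B)$, in which $A=(0,D)$ and $B=(D,0)$. Suppose $(f_A-f_B)(C_A)\le D$. Then the segment from $C_A$ to $-A$ meets the line $f_B=0$ within $[0,B]$, so the same $Z$ works. The case $(f_B-f_A)(C_B)\le D$ is symmetric.

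In the remaining case, $f_A-f_B$ takes both values $D$ and $-D$ on the segment $[C_A,C_B]$. On this segment $f_A+f_B\ge\sigma$, where $\sigma:=\min\{f_A(C_A),f_B(C_B)\}$. Note that $\sigma\ge D$ and $\sigma>2$. Take
$$Z=\{|f_A-f_B|\le D,\ |f_A+f_B|\le\sigma\}.$$
Its two vertices in $K$ lie on segments that join $A$ or $B$ to $[C_A,C_B]$, so they belong to $\Phi$. The set $Z\cap K$ is the convex hull of these two vertices and $0,A,B$. In the original coordinates, $Z$ has area $2\sigma>4$.

By Minkowski's theorem, $\operatorname{int}Z$ contains an integral point $y\ne0$. As $\Phi$ is lattice-free, neither $y$ nor $-y$ lies in $\operatorname{int}K$. So $\det(y,\cdot)$ has constant sign on $\Phi$. Since $y\in\operatorname{conv}(\Phi\cup-\Phi)$, its absolute value there is at most $\max_{x,x'\in\Phi}|\det(x,x')|\le2\operatorname{area}\Phi$. ∎

*Proof of Lemma 6* If $x=c$, take $N=0$. Otherwise $(x-\epsilon c)/(1-\epsilon)$ lies on a facet of $R$, and we write it as a convex combination of affinely independent vertices of that facet. As $x$ is not in the hyperplane of the facet, the $v_i-x$ are linearly independent.

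Consider any representation as in the statement, and suppose $\beta_1\cdots\beta_j>\rho_j$. The linear map
$$(k_1,\dots,k_j)\mapsto\big(k_i-\beta_i(k_1+\dots+k_j)\big)_{i\le j}$$
has determinant $\rho_j\ge\epsilon>0$. By Minkowski's theorem there are integers $k_i$, not all zero, whose sum $k$ satisfies $|k_i-k\beta_i|<\beta_i$ for $i\le j$. Then $k\ne0$, and we may assume $k\ge1$.

The integral point $(k+1)x-\sum_{i\le j}k_iv_i$ is a convex combination of $c,v_1,\dots,v_N$ with all coefficients positive. So, like $x$, it is interior to $R$. Its coefficient of $c$ is $(k+1)\epsilon>\epsilon$, a contradiction. ∎

*Proof of Lemma 7* Put $d_t=\rho_t-1/u_t$ and $h(x)=\ln x-1+1/x$. The function $h$ is nonnegative, vanishes only at $1$, and tends to infinity at $0$ and at $\infty$. Define
$$E_t=\ln(u_t\beta_1\cdots\beta_t)+d_t/\beta_t .$$
From $d_{t+1}=d_t-\beta_{t+1}+1/s_{t+1}$ we obtain $E_1=h(s_1\beta_1)$ and
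$$E_{t+1}-E_t=h(s_{t+1}\beta_{t+1})+d_t\Big(\frac1{\beta_{t+1}}-\frac1{\beta_t}\Big). \tag{14}$$
Admissibility gives
$$E_t\le\ln(1+u_td_t)+d_t/\beta_t. \tag{15}$$

(i) If $d_1,\dots,d_{t-1}\ge0$, then (14) gives
$$E_t\ge\sum_{i\le t}h(s_i\beta_i)\ge0, \tag{16}$$
and (15) gives $d_t\ge0$. So all $d_t$ are nonnegative. If $d_N=0$, then $E_N=0$, and $s_i\beta_i=1$ for all $i$.

(ii) For large $N$ we have $\beta_N\ge1/u_{N-1}-\rho_N\ge\rho_N$. Hence $E_N=O(N^2)$ by (15). By (16), $|\ln(s_i\beta_i)|=O(N^2)$ for all $i$. This proves $\beta_i=s_i^{-1+o(1)}$ for $i\ge N/2$. It also gives $\beta_t\ge4\beta_{t+1}$ for $N/2\le t<N$.

For these $t$, put $G=E_{t+1}-E_t$. By (14), $G\ge3d_t/\beta_t$. For $s,r>0$, the function $b\mapsto\ln(sb)-1+r/b$ has minimum $\ln(sr)$. Taking $s=s_{t+1}$ and $r=d_t+1/s_{t+1}$, we get from (14) and (15) that
$$G+\frac{d_t}{\beta_t}\ge\ln(1+s_{t+1}d_t)\ge E_t-\frac{d_t}{\beta_t}.$$
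Thus $E_t\le\frac53G$, that is, $E_t\le\frac58E_{t+1}$. Therefore $E_{\lceil N/2\rceil}=O(N^2(5/8)^{N/2})$, which tends to zero. By (16), $s_i\beta_i\to1$ uniformly for $i\le N/2$. ∎

## References

1. Andersen, K., Louveaux, Q., Weismantel, R.: An analysis of mixed integer linear sets based on lattice point free convex sets. Math. Oper. Res. 35, 233–256 (2010)
2. Averkov, G.: On the size of lattice simplices with a single interior lattice point. SIAM J. Discrete Math. 26, 515–526 (2012)
3. Averkov, G., Krümpelmann, J., Nill, B.: Largest integral simplices with one interior integral point: solution of Hensley's conjecture and related results. Adv. Math. 274, 118–166 (2015)
4. Averkov, G., Krümpelmann, J., Nill, B.: Lattice simplices with a fixed positive number of interior lattice points: a nearly optimal volume bound. Int. Math. Res. Not. (2020). arXiv:1710.08646
5. Averkov, G., Krümpelmann, J., Weltge, S.: Notions of maximality for integral lattice-free polyhedra: the case of dimension three. Math. Oper. Res. 42, 1035–1062 (2017)
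6. Averkov, G., Wagner, C., Weismantel, R.: Maximal lattice-free polyhedra: finiteness and an explicit description in dimension three. Math. Oper. Res. 36, 721–742 (2011). Numbering as in arXiv:1010.1077
7. Chen, B.: Effective bound for singularities on toric fibrations. arXiv:2311.00985
8. Cook, W.J., Kannan, R., Schrijver, A.: Chvátal closures for mixed integer programming problems. Math. Program. 47, 155–174 (1990)
9. Del Pia, A.: On the rank of disjunctive cuts. Math. Oper. Res. 37, 372–378 (2012)
10. Del Pia, A., Weismantel, R.: On convergence in mixed integer programming. Math. Program. 135, 397–412 (2012)
11. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. 10, 1257–1261 (1960)
12. Hurkens, C.A.J.: Blowing up convex sets in the plane. Linear Algebra Appl. 134, 121–128 (1990)
13. Kannan, R., Lovász, L.: Covering minima and lattice-point-free convex bodies. Ann. Math. 128, 577–602 (1988)
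14. Nill, B., Ziegler, G.M.: Projecting lattice polytopes without interior lattice points. Math. Oper. Res. 36, 462–467 (2011)
15. Pikhurko, O.: Lattice points in lattice polytopes. Mathematika 48, 15–24 (2001)
16. Soundararajan, K.: Approximating 1 from below using $n$ Egyptian fractions. arXiv:math/0502247
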